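# One-Pass Estimation of Any Principal Component in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the $k$-th principal component of a distribution on $\mathbb R^d$ from a single pass over $n$ samples. The answer is one vector, yet streaming methods with near-optimal error store at least $k$ vectors. We show that a constant number of vectors suffices for every $k$. Our tool is COMPASS, which applies smooth functions of the unknown covariance matrix to a vector by stochastic gradient descent with a complex step size. It uses $O(d)$ memory and $O(d)$ time per sample.

Suppose that $\mathbb E[\|x\|^2xx^\top]\preceq R^2\Sigma$, and let $g_k$ be the gap around the $k$-th eigenvalue $\lambda_k$. Without knowing $\lambda_k$ or $g_k$, our estimator attains the minimax squared error $O(R^2\lambda_k/(ng_k^2))$ and agrees with batch PCA to first order. The burn-in is $\widetilde O(kR^2\lambda_k/g_k^2)$ samples, and the factor $k$ disappears when rough values of $\lambda_k$ and $g_k$ are supplied. We also attain the minimax rates for principal component projection and regression in one pass and $O(d)$ memory, with no burn-in and no logarithmic loss.

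## 1 Introduction

Principal component analysis (PCA) is a basic tool for dimension reduction, and many of its uses end in a single vector. An analyst may want one particular component, the projection of a signal onto the leading components, or the coefficients of a regression on them. The usual procedure first computes all of the leading $k$ components. This is the main cost when both $k$ and the dimension $d$ are large.

When the data matrix is stored, that step can be avoided. Inverse iteration and the folded spectrum method (Wang and Zunger, 1994) find the eigenvector nearest to a given value. Frostig et al. (2016), Allen-Zhu and Li (2017b), and Jin and Sidford (2019) perform principal component projection and regression without computing any component. These methods make repeated passes over the data.

For data seen only once, the first component is well understood. The algorithm of Oja (1982) uses $O(d)$ memory and matches the batch rate (Jain et al., 2016); see also Garber et al. (2016) and Gu et al. (2026). Later components are obtained by block methods (Mitliagkas et al., 2013; Hardt and Price, 2014; Allen-Zhu and Li, 2017a; Huang et al., 2021; Pham et al., 2026; Xu and Li, 2026) or by deflation (Jambulapati et al., 2024). Both store $kd$ numbers. One can instead run Oja's algorithm on the folded matrix $-(\Sigma-\lambda I)^2$. This requires a target $\lambda$, and it squares the eigengap, so the resulting error bound scales as the inverse fourth power of the gap.

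### 1.1 Streaming Estimation of a Single Component

Let $x_1,\ldots,x_n$ be independent copies of $x\in\mathbb R^d$, where $d\ge2$. Let $\Sigma=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$ and orthonormal eigenvectors $v_1,\ldots,v_d$. We impose one condition throughout.

**Assumption 1.** For a known $R>0$, $\mathbb E[\|x\|^2xx^\top]\preceq R^2\Sigma$.

The condition holds if $\|x\|\le R$, and it holds for centered Gaussian data with $R^2=3\operatorname{tr}\Sigma$. Since $(\operatorname{tr}\Sigma)^2\le\mathbb E\|x\|^4$, it implies $\operatorname{tr}\Sigma\le R^2$.

Suppose that $\lambda_k$ is simple and positive. Define
$$
g_k=\min\Big\{\lambda_k,\ \min_{j\ne k}|\lambda_j-\lambda_k|\Big\},\qquad \kappa(\lambda,g)=\frac{R^2\lambda}{g^2},\qquad \kappa_k=\kappa(\lambda_k,g_k).
$$
For a fixed distribution, classical perturbation theory shows that the $k$-th eigenvector of $\widehat\Sigma_n=n^{-1}\sum_tx_tx_t^\top$ equals, up to sign,
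$$
v_k+\Lambda_n+O_P(n^{-1}),\qquad \Lambda_n=(\lambda_kI-\Sigma)^+\widehat\Sigma_nv_k. \tag{1}
$$
Assumption 1 gives $\mathbb E\|\Lambda_n\|^2\le\kappa_k/n$.

The size of the output forces memory $kd$ when the whole principal subspace is wanted. For one component, one projection, or one regression vector, it forces only $d$. We ask whether one pass and $O(d)$ memory suffice to reach the batch accuracy in these problems. To our knowledge, this question has been open whenever $k$ is allowed to grow.

### 1.2 Our Contribution and Organization

We answer the question positively for all three problems.

- We show that stochastic gradient descent with a suitable complex step applies the resolvent $(\Sigma-(\lambda+ig)I)^{-1}$ to a vector from $O(\kappa(\lambda,g))$ samples. This cost involves neither $\lambda_1$ nor the number of eigenvalues above $\lambda$.
- We estimate $v_k$ in $O(d)$ memory with squared error $O(\kappa_k/n)$. The estimator has the same linear term $\Lambda_n$ as the batch eigenvector in (1).
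- We solve principal component projection and regression in $O(d)$ memory with mean squared error $O(\kappa/n)$, for every $n$. All three rates have matching lower bounds, which hold even with unlimited memory.
- For stored data, we remove a factor $\sqrt{\lambda_1/\lambda}$ from the gap-dependent term in the running time of Jin and Sidford (2019).

Table 1 compares the guarantees for $v_k$.

**Table 1.** Samples needed for squared sine error $\epsilon$ with constant probability, when $\|x\|\le1$.

| Method | Memory | Samples |
|---|---|---|
| Oja, $k=1$ only (Jain et al., 2016) | $O(d)$ | $\lambda_1g_1^{-2}\{\widetilde O(1)+O(1/\epsilon)\}$ |
| Block Oja at ranks $k-1$ and $k$ (Allen-Zhu and Li, 2017a) | $O(kd)$ | $(\lambda_1+\cdots+\lambda_k)g_k^{-2}\,\widetilde O(k+1/\epsilon)$ |
| This paper, given $k$ | $O(d)$ | $\lambda_kg_k^{-2}\{\widetilde O(k)+O(1/\epsilon)\}$ |
| This paper, given a target | $O(d)$ | $\lambda_kg_k^{-2}\{\widetilde O(1)+O(1/\epsilon)\}$ |
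| Lower bound | unlimited | $\Omega(\lambda_kg_k^{-2}/\epsilon)$ |

Section 2 develops COMPASS and the search for a target value. Section 3 builds the estimators, and Section 4 gives their guarantees. The remaining proofs are in the Supplementary Material.

We write $\|w\|_D^2=w^*Dw$. The letters $C,c$ denote universal constants, and subscripts indicate further dependence. Memory is counted in real numbers. Every streaming algorithm below stores $O(1)$ vectors and spends $O(d)$ operations per sample. Each call to a subroutine reads fresh samples.

## 2 Streaming Learning of Spectral Filters

### 2.1 Resolvents: Gradient Descent with a Complex Step

Fix $\zeta=\rho e^{i\theta}$ with $\rho>0$ and $0<\theta\le\pi$. We want to apply $G=(\Sigma-\zeta I)^{-1}$ to a vector $z$. Gradient descent with a constant real step diverges when $\Sigma$ has eigenvalues on both sides of $\operatorname{Re}\zeta$. The following lemma shows that rotating the step repairs this. Set
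$$
\omega=e^{i(\pi-\theta)/2},\quad s=\sin\frac\theta2,\quad D=\Sigma+\rho I,\quad h=\frac{s}{2(R^2+2\rho)},\quad \tau=\frac1{hs\rho}.
$$

**Lemma 1.** *Let $H_x=\omega(xx^\top-\zeta I)$ and $H=\mathbb EH_x$. Then*
$$
\tfrac12(H+H^*)=sD,\qquad \mathbb E[H_x^*H_x]\preceq(R^2+2\rho)D.
$$
*Moreover, $|\mu-\zeta|\ge s(\mu+\rho)$ for all $\mu\ge0$.*

*Proof.* We have $\operatorname{Re}\omega=s$ and $\omega(\mu-\zeta)=\omega\mu+\bar\omega\rho$. This proves the first and last claims. It also gives $H_x^*H_x\preceq(xx^\top+\rho I)^2$, whose expectation is at most $(R^2+2\rho)\Sigma+\rho^2I$. ∎

The damping and the noise are controlled by the same matrix $D$, so the noisiest directions are also the most strongly damped. For $\zeta=\lambda+ig$ with $0<g\le\lambda\le4R^2$, we obtain
$$
\rho\asymp\lambda,\qquad s\rho\asymp g,\qquad \tau\asymp\kappa(\lambda,g). \tag{2}
$$

> **Algorithm 1. Complex-step gradient descent**
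>
> **Require:** pole $\zeta$, vector $z\in\mathbb C^d$, integer $m\ge1$.
>
> 1. Set $w_0=0$.
> 2. For $t=1,\ldots,2m$, set $w_t=w_{t-1}-h\omega\{x_t(x_t^\top w_{t-1})-\zeta w_{t-1}-z\}$.
> 3. Return $\widehat Gz:=m^{-1}\sum_{t=m+1}^{2m}w_t$.

The output is linear in $z$. This defines a random matrix $\widehat G$, which is never formed. We say that a random matrix $F$ has *noise level* $\nu$ if $\Delta=F-\mathbb EF$ satisfies
$$
\mathbb E\|\Delta z\|^2\le\nu\|z\|^2,\qquad \mathbb E\|\Delta^\top z\|^2\le\nu\|z\|^2,\qquad \mathbb E|\operatorname{tr}(Y\Delta)|^2\le\nu\|Y\|_F^2
$$
for every fixed real vector $z$ and real matrix $Y$. Taking real or imaginary parts preserves the noise level, and the levels of independent summands add.

**Theorem 1.** *For every $z\in\mathbb C^d$, Algorithm 1 satisfies:*

*(i) $\mathbb E\widehat G=\{I-b(\Sigma)\}G$ for a polynomial $b$ with $\|b(\Sigma)\|\le e^{-m/(2\tau)}$;*

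*(ii) $\mathbb E\|(\Sigma-\zeta I)(\widehat G-\mathbb E\widehat G)z\|^2\le C(\tau/m)\,\rho\|z\|_{D^{-1}}^2\le C(\tau/m)\|z\|^2$;*

*(iii) $\mathbb E\|(\widehat G-G)z\|_D^2\le C(\tau/m)\,s^{-2}\|z\|_{D^{-1}}^2$;*

*(iv) $s\rho\,\widehat G$ has noise level $C\tau/m$.*

The proof, in Section 4.1, follows the analysis of averaged stochastic approximation (Polyak and Juditsky, 1992; Bach and Moulines, 2013; Lakshminarayanan and Szepesvári, 2018).

The closest earlier method is that of Jin and Sidford (2019). For stored data, they reduce rational functions of $\Sigma$ to asymmetric linear systems and solve these by variance reduction. Their systems correspond to a purely imaginary step. With that step the damping is $gI$, and the time constant is $R^2\lambda_1/g^2$. The phase $\omega$ replaces $\lambda_1$ by $\lambda$, as the minimax rate requires.

### 2.2 COMPASS: Complex-Step One-Pass Spectral Smoothing

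Call $\phi:\mathbb R\to\mathbb R$ *admissible* if $t\mapsto\phi(\cot(t/2))$ extends to a $C^\infty$ function of period $2\pi$. Equivalently, $\phi$ is smooth and $\phi(1/u)$ extends smoothly to $u=0$. Let $c_j$ be the Fourier coefficients of the periodic function.

For $u=\cot(t/2)$ we have $e^{it}=(u+i)/(u-i)$. Hence, with $\zeta=\lambda+ig$,
$$
\phi\Big(\frac{\Sigma-\lambda I}{g}\Big)=c_0I+2\operatorname{Re}\sum_{j\ge1}c_jU^j,\qquad U=I+2igG. \tag{3}
$$
The matrix $U=(\Sigma-\bar\zeta I)(\Sigma-\zeta I)^{-1}$ is unitary, so its powers do not amplify errors. The $c_j$ do not depend on the data, and we treat them as known constants.

> **Algorithm 2. COMPASS**
>
> **Require:** admissible $\phi$, center $\lambda$, width $g$, vector $z\in\mathbb R^d$, budget $n>0$.
>
> 1. Set $\widehat z=c_0z$. Let $C_0$ be a large universal constant.
> 2. For each $j\ge1$ with $C_0\kappa(\lambda,g)j^5\le n$:
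>    - apply $j$ independent copies of $I+2ig\widehat G$ to $z$ in succession, with $\zeta=\lambda+ig$ and $m=\lfloor n/(4j^3)\rfloor$;
>    - call the result $z_j$, and add $2\operatorname{Re}(c_jz_j)$ to $\widehat z$.
> 3. Return $\widehat z$.

**Proposition 1.** *Let $0<g\le\lambda\le4R^2$. Algorithm 2 reads at most $n$ samples, and*
$$
\mathbb E\Big\|\widehat z-\phi\Big(\frac{\Sigma-\lambda I}{g}\Big)z\Big\|^2\le C_\phi\frac{\kappa(\lambda,g)}n\|z\|^2.
$$
*The bound also holds with the norm $\|\cdot\|_{\Sigma+\lambda I}$ on both sides.*

### 2.3 Selection of the Target Value

A filter selects an eigenvector by its eigenvalue, whereas we are given its index. We say that $(\lambda,g)$ *isolates* $\lambda_k$ if
$$
0<g\le\lambda/10,\qquad |\lambda_k-\lambda|\le g,\qquad |\lambda_j-\lambda|\ge10g\quad(j\ne k).
$$
In that case $g_k\ge9g$ and $\kappa_k\le\kappa(\lambda,g)$.

We find such a pair by counting eigenvalues. For stored matrices this can be done by combining a rational filter (Sakurai and Sugiura, 2003) with randomized trace estimation (Hutchinson, 1989); see Di Napoli et al. (2016). In a stream, the noise of the filter may spread over all $d$ directions. We compose several independent filters, so that only the directions being counted contribute to the variance.

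A *comparison* of $\lambda_i$ with $\lambda$ at tolerance $\alpha$ answers "above" or "below". The answer "above" is *valid* if $\lambda_i\ge\lambda e^{-\alpha}$, and "below" is *valid* if $\lambda_i<\lambda e^{\alpha}$.

**Lemma 2.** *Let $1\le i\le d$, $0<\lambda\le2R^2$, and $0<\alpha\le1/2$. There is a one-pass comparison with $O(d)$ memory that is valid with probability at least $0.9$. It reads at most $CiR^2\lambda^{-1}\alpha^{-2}\log^6(d/\alpha)$ samples.*

> **Algorithm 3. Target search**
>
> **Require:** index $k$, failure probability $\delta$. The $t$-th comparison is the majority of $O(\log(2t/\delta))$ runs of Lemma 2.
>
> For $\gamma=2^{-6},2^{-7},\ldots$, with tolerance $\alpha=\gamma/4$:
>
> 1. Compare $\lambda_k$ with $R^2e^{-1},R^2e^{-2},\ldots$ until the answer is "above". Call this value $\mathrm{lo}$, and set $\mathrm{hi}=e\cdot\mathrm{lo}$.
> 2. While $\mathrm{hi}/\mathrm{lo}>e^\alpha$, compare $\lambda_k$ with $\sqrt{\mathrm{lo}\cdot\mathrm{hi}}$. This value replaces $\mathrm{lo}$ if the answer is "above", and $\mathrm{hi}$ otherwise.
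> 3. Set $\lambda=\mathrm{lo}$. If $\lambda_{k-1}$ is reported above $(1+12\gamma)\lambda$ and $\lambda_{k+1}$ is reported below $(1-12\gamma)\lambda$, return $(\lambda,\gamma\lambda)$. A condition with index $0$ or $d+1$ is omitted.

**Proposition 2.** *With probability at least $1-\delta$, Algorithm 3 stops within $C_\delta k\kappa_k\log^8(d\kappa_k)$ samples and returns a pair $(\lambda,g)$ that isolates $\lambda_k$ and satisfies $\kappa(\lambda,g)\le C\kappa_k$.*

## 3 Streaming Principal Component Estimation

We estimate $v_k$ in two stages. Inverse iteration from a random vector gives a pilot estimate. One Newton correction, as in the Jacobi–Davidson method (Sleijpen and van der Vorst, 1996), then removes the first-order error of the pilot. Most of the stream is spent on a plain average, which is how the estimator inherits the linear term of batch PCA.

Fix an admissible $\phi_0$ with $\phi_0(u)=0$ for $|u|\le1$ and $\phi_0(u)=1/u$ for $|u|\ge2$.

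> **Algorithm 4. Estimation of the $k$-th principal component**
>
> **Require:** $n$, $\delta$, and either the index $k$ or an isolating pair $(\lambda,g)$.
>
> 1. [Search] If no pair is given, obtain one from Algorithm 3. Set $\kappa=\kappa(\lambda,g)$, $m_*=A_\delta\kappa\log^2(d\kappa)$ for a large constant $A_\delta$, $m=\lceil(n^2m_*)^{1/3}\rceil$, and $L=\lceil\log_2(dm)\rceil$.
> 2. [Pilot] Draw $\xi\sim N(0,I_d)$. For $j=1,\ldots,L$, apply $g\operatorname{Im}\widehat G$, with pole $\lambda+ig$ and parameter $m_j=\lfloor\frac m8(L^{-1}+2^{j-L})\rfloor$. Normalize the result to get $\widetilde v$.
> 3. [Average] Let $\bar z$ be the mean of $x_t(x_t^\top\widetilde v)$ over all remaining samples except the last $m$. Let $\widehat\lambda$ be $\widetilde v^\top\bar z$ clipped to $[\lambda-2g,\lambda+2g]$, and set $r=\bar z-\widehat\lambda\widetilde v$.
> 4. [Correct] Run COMPASS on $r/g$ with $\phi_0$, center $\widehat\lambda$, width $g$, and budget $m$. Subtract the result from $\widetilde v$ and normalize to get $\widehat v$.
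>
> If the samples run out, return any unit vector.

We next turn to projection and regression. Let $\chi$ be the distribution function whose density is proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$. For $0<\lambda\le R^2$ and $g=2^{-J-1}\lambda$ with an integer $J\ge0$, define
$$
\Pi=\chi\Big(\frac{\Sigma-\lambda I}{g}\Big).
$$
If no eigenvalue lies in $(\lambda-g,\lambda+g)$, then $\Pi$ is the orthogonal projector onto the components above $\lambda$. Otherwise it is a soft projector of the kind used by Frostig et al. (2016) and Allen-Zhu and Li (2017b). Rounding a general $g\le\lambda/2$ down to this dyadic form changes $\kappa$ by a factor of at most four.

*Projection.* The functions $\psi(u)=\chi(u)-\chi(u/2)$ and $\widetilde\chi(u)=\chi(u)+\chi(-u-3)$ are admissible, and $\widetilde\chi=\chi$ on $[-2,\infty)$. Since $\Sigma\succeq0$,
$$
\Pi=\sum_{j=0}^{J-1}\psi\Big(\frac{\Sigma-\lambda I}{2^jg}\Big)+\widetilde\chi\Big(\frac{\Sigma-\lambda I}{2^Jg}\Big). \tag{4}
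$$
To estimate $\Pi z$, run COMPASS on the term of width $2^jg$ with budget $2^{-j-1}n$, for $j=0,\ldots,J$, and add the results.

*Regression.* Suppose each sample carries a response $y$, and let $b_y=\mathbb E[yx]$. The target is $w^\star=\Pi\Sigma^+b_y$. Fix an admissible $\phi_1$ equal to $(u+2)/(u+1)$ for $|u+1|\ge1/2$. Since $\Pi$ vanishes on eigenvalues below $\lambda/2$,
$$
w^\star=\Pi\,\phi_1\Big(\frac{\Sigma-\lambda I}{\lambda}\Big)(\Sigma+\lambda I)^{-1}b_y. \tag{5}
$$
If $n\le2\kappa(\lambda,g)$, return zero. Otherwise evaluate (5) from right to left, using a quarter of the stream for each factor. The four steps are a sample mean, Algorithm 1 with $\zeta=-\lambda$, COMPASS, and the projection estimator.

## 4 Theoretical Guarantee

Section 4.1 proves Theorem 1, on which all the upper bounds rest. Section 4.2 states the guarantees for the three estimators and the matching lower bounds.

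### 4.1 Convergence of the Complex-Step Iteration

We first bound the energy of the iterates. We then write the error of their sum as a martingale, and a time-reversal symmetry handles the transpose. Let $N_t=x_tx_t^\top-\Sigma$. For a fixed complex vector $w$ and matrix $Y$, Assumption 1 gives
$$
\mathbb E\|N_tw\|^2\le R^2\|w\|_\Sigma^2,\qquad \mathbb E|\operatorname{tr}(N_tY)|^2\le\mathbb E\big[\|x\|^2\|Yx\|^2\big]\le R^2\|Y\Sigma^{1/2}\|_F^2. \tag{6}
$$

*Proof of Theorem 1.* Let $M=I-hH$. Since $H^*H\preceq\mathbb E[H_x^*H_x]$, Lemma 1 gives
$$
M^*M\preceq I-hsD\preceq(1-1/\tau)I.
$$
The mean iterate is $\bar w_t=\mathbb Ew_t=(I-M^t)Gz$. This proves (i), with $b(\Sigma)=m^{-1}\sum_{t=m+1}^{2m}M^t$.

Put $a=\|Gz\|_\Sigma^2$. Lemma 1 implies
$$
a\le\|Gz\|_D^2\le s^{-2}\|z\|_{D^{-1}}^2\le\frac{\|z\|^2}{s^2\rho},\qquad \|\bar w_t\|_\Sigma^2\le4a. \tag{7}
$$
The fluctuation $u_t=w_t-\bar w_t$ satisfies $u_0=0$ and
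$$
u_t=Mu_{t-1}-h\omega N_tw_{t-1}=u_{t-1}-h\big(H_{x_t}u_{t-1}+\omega N_t\bar w_{t-1}\big). \tag{8}
$$
Expand the squared norm of the last expression. By Lemma 1, (6), and the identity $2h^2(R^2+2\rho)=hs$,
$$
\mathbb E\|u_t\|^2\le\mathbb E\|u_{t-1}\|^2-hs\,\mathbb E\|u_{t-1}\|_D^2+4hsa.
$$
Summation gives $\sum_{t<T}\mathbb E\|u_t\|_D^2\le4Ta$. Induction, using $D\succeq\rho I$, gives $\mathbb E\|u_t\|^2\le4a/\rho$. Adding the contribution of the mean, we obtain
$$
\sum_{t<T}\mathbb E\|w_t\|_\Sigma^2\le8Ta,\qquad \mathbb E\|w_t\|^2\le\frac{8\|z\|^2}{(s\rho)^2}. \tag{9}
$$

Write $w_t=W_tz$ and $S_T=\sum_{t\le T}W_t$, so that $\widehat G=(S_{2m}-S_m)/m$. Unroll the first form of (8) and use $\omega H^{-1}=G$ to get
$$
S_T-\mathbb ES_T=-\sum_{j=1}^TQ_jN_jW_{j-1},\qquad Q_j=(I-M^{T-j+1})G. \tag{10}
$$
The summands are martingale differences, and $\|(\Sigma-\zeta I)Q_j\|\le2$. By (6) and (9),
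$$
\mathbb E\|(\Sigma-\zeta I)(S_T-\mathbb ES_T)z\|^2\le32R^2Ta. \tag{11}
$$
Together with (7) and $R^2/s^2\le\tau\rho$, this proves (ii).

For (iii), Lemma 1 gives $\|u\|_D^2\le\|(\Sigma-\zeta I)u\|^2/(s^2\rho)$ for every $u$. Hence (ii) bounds the variance. By (i), the squared bias is at most $e^{-m/\tau}\|Gz\|_D^2$. Now use (7) and $e^{-m/\tau}\le\tau/m$.

For (iv), it suffices to show that $S_T$ has noise level $32R^2T/(s^4\rho^3)$. The first condition follows from (7), (11), and $\|G\|\le1/(s\rho)$. For the second, write
$$
S_T=h\omega\sum_{1\le j\le t\le T}(I-hH_{x_t})\cdots(I-hH_{x_{j+1}}).
$$
Each factor equals its own transpose. Transposing $S_T$ therefore has the same effect as reversing the order of $x_2,\ldots,x_T$, so $S_T^\top$ has the same law as $S_T$. For the third condition, (6), (9), and (10) give
$$
\mathbb E|\operatorname{tr}\{Y(S_T-\mathbb ES_T)\}|^2\le R^2\sum_{j=1}^T\mathbb E\|W_{j-1}YQ_j\Sigma^{1/2}\|_F^2\le R^2T\cdot\frac8{s^2\rho^2}\cdot\frac4{s^2\rho}\|Y\|_F^2 .
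$$
This completes the proof. ∎

### 4.2 Optimality of COMPASS

**Theorem 2 (Any principal component).** *Let $\lambda_k$ be simple and positive, and let $\delta\in(0,1)$. Define $\bar\kappa$ and $n_*$ as follows.*

*(a) If Algorithm 4 is given the index $k$, set $\bar\kappa=\kappa_k$ and $n_*=C_\delta k\bar\kappa\log^8(d\bar\kappa)$.*

*(b) If it is given an isolating pair $(\lambda,g)$, set $\bar\kappa=\kappa(\lambda,g)$ and $n_*=C_\delta\bar\kappa\log^2(d\bar\kappa)$.*

*For $n\ge n_*$, with probability at least $1-\delta$,*
$$
\sin^2\angle(\widehat v,v_k)\le C_\delta\frac{\bar\kappa}n,\qquad
\min_\pm\|\pm\widehat v-v_k-\Lambda_n\|\le C_\delta\sqrt{\frac{\bar\kappa}n}\Big(\frac{n_*}n\Big)^{1/6}.
$$

The second bound is stronger than a matching rate. Fix the distribution and let $\delta\to0$ slowly with $n$. By (1), $\widehat v$ differs from the batch eigenvector by $o_P(n^{-1/2})$, up to sign. The two estimators therefore have the same limiting distribution.

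**Theorem 3 (Projection and regression).** *Let $\lambda$ and $g$ be as in the definition of $\Pi$, and put $\kappa=\kappa(\lambda,g)$. For every $n\ge1$ and $z\in\mathbb R^d$, the projection estimator satisfies*
$$
\mathbb E\|\widehat z-\Pi z\|^2\le C\frac\kappa n\|z\|^2.
$$
*If $\mathbb Ey^2\le\sigma^2$ and $\mathbb E[y^2\|x\|^2]\le R^2\sigma^2$, the regression estimator satisfies*
$$
\mathbb E\|\widehat w-w^\star\|_\Sigma^2\le C\frac\kappa n\sigma^2.
$$

Neither bound depends on the number of retained components, and no eigengap is assumed. The next theorem shows that unlimited memory does not improve these rates.

**Theorem 4 (Lower bounds).** *Let $1\le k<d$, $0<g\le\lambda/4$, and $3k\lambda\le R^2$. Put $\eta=\min\{1,\kappa(\lambda,g)/n\}$. Consider the distributions with $\|x\|\le R$, $\mathbb Ey^2\le\sigma^2$, and spectrum*
$$
\lambda_1=\cdots=\lambda_{k-1}=3\lambda,\qquad\lambda_k=\lambda+g,\qquad\lambda_{k+1}=\lambda-g,\qquad\lambda_j=0\quad(j>k+1).
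$$
*Here $\kappa_k\asymp\kappa(\lambda,g)$. For any estimators based on $n$ samples, each of the following events has probability at least $1/7$ under some such distribution:*
$$
\sin^2\angle(\widehat v,v_k)\ge c\eta,\qquad\|\widehat z-\Pi e_k\|^2\ge c\eta,\qquad\|\widehat w-w^\star\|_\Sigma^2\ge c\eta\sigma^2.
$$

The complex step also speeds up projection for stored data.

**Corollary 1.** *Let $X$ be a matrix with $d$ columns and $Z$ nonzero entries. Put $\Sigma=X^\top X$, $R^2=\|X\|_F^2$, and $r_\lambda=R^2/\lambda$. Let $\Pi$ be as above, and put $\gamma=g/\lambda$. If $dr_\lambda\le Z$, a vector $\widehat z$ with $\mathbb E\|\widehat z-\Pi z\|^2\le\epsilon^2\|z\|^2$ can be computed in time*
$$
\big(Z+\gamma^{-1}\sqrt{Zdr_\lambda}\big)\operatorname{polylog}\frac1{\gamma\epsilon}.
$$

In this notation, Jin and Sidford (2019) obtain $\widetilde O(Z+\gamma^{-1}\sqrt{Zdr_\lambda}\sqrt{\lambda_1/\lambda})$. Allen-Zhu and Li (2017b), with an accelerated ridge solver, obtain $\widetilde O(\gamma^{-1}Z+\gamma^{-1}\sqrt{Zdr_\lambda})$. Corollary 1 keeps the smaller term from each bound. When $dr_\lambda>Z$, the second bound already has the stated order.

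**Remark 1.** We do not know whether the factor $k$ in the burn-in of Theorem 2(a) is necessary with $O(d)$ memory. It comes only from converting the index into a target value, and it also appears in the block bound of Table 1. We have not optimized the logarithms in the burn-in or the dependence on $\delta$.

## Supplementary Material

Section S1 proves Proposition 1. Section S2 records two facts about products of filters. Section S3 treats the target search, and Section S4 proves Theorem 2. Section S5 covers projection and regression, and Section S6 gives the lower bounds.

## S1 COMPASS: Error Analysis

*Proof of Proposition 1.* Write $\kappa=\kappa(\lambda,g)\ge1/4$. The number of samples is at most $\sum_j2j\cdot n/(4j^3)\le n$.

Let $|\cdot|$ denote either $\|\cdot\|$ or $\|\cdot\|_D$. By (2), the latter is equivalent to $\|\cdot\|_{\Sigma+\lambda I}$. The matrix $U$ is an isometry for both norms, since it is unitary and commutes with $\Sigma$.

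Consider an index $j$ used by the algorithm. Then $m\ge1$, provided $C_0\ge16$. Theorem 1(iii), (2), and $D\succeq\rho I$ show that each factor $\widehat U=I+2ig\widehat G$ satisfies
$$
\big(\mathbb E|(\widehat U-U)w|^2\big)^{1/2}\le\epsilon_j|w|,\qquad\epsilon_j=C\sqrt{\kappa j^3/n},
$$
for every fixed $w\in\mathbb C^d$. For large $C_0$ we have $j\epsilon_j\le1$. By independence and induction on the number of factors,
$$
\big(\mathbb E|z_j-U^jz|^2\big)^{1/2}\le\{(1+\epsilon_j)^j-1\}|z|\le C\sqrt{\kappa j^5/n}\,|z|.
$$
For an omitted index, $|U^jz|=|z|\le\sqrt{C_0\kappa j^5/n}\,|z|$. By (3) and Minkowski's inequality, the root mean squared error is at most
$$
C\sqrt{\kappa/n}\,|z|\sum_{j\ge1}|c_j|j^{5/2}.
$$
The series converges because $\phi$ is admissible. ∎

## S2 Preparation

Let $F_1,F_2,\ldots$ be independent real random matrices with noise levels $\nu_1,\nu_2,\ldots$. Put $B_0=I$ and $B_j=F_j\cdots F_1$. Applying $F_i$ or $F_i^\top$ to an independent vector multiplies its mean squared norm by at most $\|\mathbb EF_i\|^2+\nu_i$. Hence
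$$
\mathbb E[B_j^\top B_j],\ \ \mathbb E[B_jB_j^\top]\ \preceq\ \prod_{i\le j}\big(\|\mathbb EF_i\|^2+\nu_i\big)I. \tag{S1}
$$
For a fixed orthogonal projector $P$, separating the mean of $F_j$ from its fluctuation gives
$$
\mathbb E\|PB_j\|_F^2\le\mathbb E\|P(\mathbb EF_j)B_{j-1}\|_F^2+\nu_j\,\mathbb E\|B_{j-1}\|_F^2. \tag{S2}
$$

## S3 Target Search

### S3.1 Proof of Lemma 2

**Step 1: A random threshold.** Let $L=2\lceil\log_2d\rceil$ and $\epsilon=\alpha/(10L)$. Split $[\lambda e^{-\alpha},\lambda e^\alpha]$ into $10L$ consecutive intervals of the form $[\rho e^{-\epsilon},\rho e^\epsilon]$, and choose one uniformly. Define
$$
K^\pm=\#\{j:\lambda_j\ge\rho e^{\pm\epsilon}\}.
$$
If $\lambda_i\ge\lambda e^\alpha$, the counts at all endpoints lie in $[1,d]$. At most $\log_2d$ intervals then have $K^->2K^+$, so
$$
\Pr(K^->2K^+)\le1/20. \tag{S3}
$$
We condition on $\rho$ in Steps 2 and 3.

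**Step 2: A step filter.** Let $\beta=1/(100dL)$, and let $q$ be the least even integer with $q\epsilon\ge\log(1/\beta)$. Then $q=O(\alpha^{-1}\log^2d)$. Let $\zeta_j$ have modulus $\rho$ and argument $(2j-1)\pi/q$. Partial fractions give
$$
f(\mu):=\frac{\mu^q}{\mu^q+\rho^q}=1+\frac2q\operatorname{Re}\sum_{j=1}^{q/2}\frac{\zeta_j}{\mu-\zeta_j}.
$$
The parameters of the pole $\zeta_j$ satisfy $s_j\ge j/q$ and $\tau_j\le CR^2q^2/(\rho j^2)$. Run Algorithm 1 on one pole after another, with $m_j=\lceil C_1\tau_j\{L+\log(q/\beta)\}\rceil$, and set
$$
F=I+\frac2q\operatorname{Re}\sum_{j=1}^{q/2}\zeta_j\widehat G_j.
$$
By Theorem 1(iv), for large $C_1$ this matrix has noise level
$$
\nu=C\sum_j(qs_j)^{-2}\tau_j/m_j\le\frac1{8L}.
$$
By Theorem 1(i), $\mathbb EF=p(\Sigma)$ for a real function $p$ that satisfies, on the spectrum,
$$
|p-f|\le\frac2q\sum_js_j^{-1}e^{-m_j/(2\tau_j)}\le\beta.
$$
Thus $|p|\le1+\beta$ on the spectrum. Moreover, $p\ge1-2\beta$ on eigenvalues at least $\rho e^\epsilon$, and $|p|\le2\beta$ on eigenvalues below $\rho e^{-\epsilon}$. One application of $F$ reads $O(R^2\lambda^{-1}\alpha^{-2}\log^5(d/\alpha))$ samples.

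**Step 3: One probe.** Let $B_j$ be the product of $j$ independent copies of $F$. The probe is $V=\xi^\top B_L\xi$, with $\xi\sim N(0,I_d)$. Its mean is $\operatorname{tr}p(\Sigma)^L$. Since $L$ is even and $\beta Ld=1/100$,
$$
K^+-\tfrac18\le\mathbb EV\le K^-+\tfrac18. \tag{S4}
$$

We next bound its variance. As $(1+\beta)^2+\nu\le1+1/L$, both matrices in (S1) are at most $eI$ for $j\le L$. Let $P$ project onto the eigenvectors with eigenvalue below $\rho e^{-\epsilon}$. Then $\mathbb E\|(I-P)B_j\|_F^2\le eK^-$. By (S2), the quantities $a_j=\mathbb E\|B_j\|_F^2$ satisfy
$$
a_j\le eK^-+(4\beta^2+\nu)a_{j-1}\le eK^-+a_{j-1}/4.
$$
Therefore $a_j\le4K^-+4^{-j}d$. In particular, $a_{L-1}$ and $a_L$ are at most $4K^-+1$.

Revealing the factors one at a time gives the martingale decomposition
$$
\operatorname{tr}B_L-\mathbb E\operatorname{tr}B_L=\sum_{j=1}^L\operatorname{tr}\{B_{j-1}p(\Sigma)^{L-j}(F_j-\mathbb EF_j)\}.
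$$
Its variance is at most $\nu\sum_j\mathbb E\|B_{j-1}p(\Sigma)^{L-j}\|_F^2$. The expectation for $j=L$ equals $a_{L-1}$. For $j<L$ it is at most $e\|p(\Sigma)^{L-j}\|_F^2\le e(eK^-+1)$. Since $\operatorname{Var}(V\mid B_L)\le2\|B_L\|_F^2$, we conclude that
$$
\operatorname{Var}V\le C(K^-+1). \tag{S5}
$$

**Step 4: The decision.** Average $C_2i$ independent probes with the same $\rho$. Answer "above" if and only if the average exceeds $i-1/2$. An answer can be invalid in only two cases.

If $\lambda_i<\lambda e^{-\alpha}$, then $K^-\le i-1$. By (S4) and (S5), the average has mean at most $i-7/8$ and variance at most $C/C_2$.

If $\lambda_i\ge\lambda e^\alpha$, then $K^+\ge i$. Outside the event in (S3), the average has variance at most $3CK^+/(C_2i)$. Its mean exceeds $i-1/2$ by at least $K^+-i+3/8\ge3K^+/(8i)$.

For large $C_2$, Chebyshev's inequality bounds the error probability by $1/20$ in either case. Adding (S3) gives at most $0.1$. The filter $F$ is applied $C_2iL$ times, which gives the sample bound. ∎

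### S3.2 Proof of Proposition 2

By Hoeffding's inequality, the $t$-th majority is invalid with probability at most $\delta/(2t^2)$. We may therefore assume that all answers are valid.

After step 2 of a round, $\lambda e^{-\alpha}\le\lambda_k\le\lambda e^{2\alpha}$, so $|\lambda_k-\lambda|\le\gamma\lambda$. If the algorithm returns, then
$$
\lambda_{k-1}\ge(1+12\gamma)e^{-\alpha}\lambda\ge(1+10\gamma)\lambda,\qquad\lambda_{k+1}\le(1-12\gamma)e^\alpha\lambda\le(1-10\gamma)\lambda.
$$
The returned pair therefore isolates $\lambda_k$.

If $\gamma\le g_k/(20\lambda_k)$, then $\lambda_{k-1}\ge(1+18\gamma)\lambda$ and $\lambda_{k+1}\le(1-19\gamma)\lambda$. Validity then forces the algorithm to return. Hence every round has $\gamma\ge g_k/(64\lambda_k)$, and $\kappa(\lambda,\gamma\lambda)\le C\kappa_k$.

Put $\ell=\log(d\kappa_k)$. Every queried value lies in $[\lambda_k/4,2R^2]$. There are $O(\ell)$ rounds, each with $O(\ell)$ comparisons, and each comparison is repeated at most $C_\delta\ell$ times. By Lemma 2, a round reads at most $C_\delta kR^2\lambda_k^{-1}\gamma^{-2}\ell^8$ samples. Summing this geometric series over $\gamma$ completes the proof. ∎

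## S4 Proof of Theorem 2

We prove the result with failure probability $C\delta$, for small $\delta$; rescaling $\delta$ gives the statement. The symbol $\lesssim$ hides factors that depend on $\delta$ but not on $A_\delta$. Each use of Markov's inequality discards an event of probability $\delta$.

In case (a), condition on the run of Algorithm 3 and assume the conclusion of Proposition 2. The unread samples remain independent copies of $x$. In both cases $\kappa_k\le\kappa\le C\bar\kappa$. Take the constant in $n_*$ large enough that the search reads at most $n_*/4$ samples and $n_*\ge1000m_*$. Then $m_*\le m\le n/8$. The pilot reads $\sum_j2m_j\le m$ samples, so the average uses $n'\ge n/2$ samples.

Write $v=v_k$, $P=I-vv^\top$, and $\varepsilon=\sqrt{\kappa/m}$. By increasing $A_\delta$, we can make both $\varepsilon$ and $\kappa L^2/m$ smaller than any prescribed function of $\delta$.

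**Step 1: Residual of the pilot.** Let $\zeta=\lambda+ig$. By Theorem 1(i), the $j$-th pilot filter has mean $p_j(\Sigma)$, where
$$
p_j(\mu)=g\operatorname{Im}\frac{1-b_j(\mu)}{\mu-\zeta}
$$
and $|b_j|\le1/10$ on the spectrum. Isolation gives $p_j(\lambda_k)\ge1/2-1/10$. At every other eigenvalue $\mu$, we have $|p_j(\mu)|\le1.1g/|\mu-\zeta|\le0.11$.

Divide this filter by $p_j(\lambda_k)$ and call the result $F_j$. The scaling does not change $\widetilde v$. We have $(\mathbb EF_j)v=v$ and $\|P\,\mathbb EF_j\|^2\le1/12$. By Theorem 1(iv) and (2), $F_j$ has noise level
$$
\nu_j\le C\varepsilon^2\min\{L,2^{L-j}\}.
$$
In particular, we may assume $\sum_j\nu_j\le\delta\le1/6$.

Let $B_j=F_j\cdots F_1$. By (S1), $\mathbb E\|B_j^\top v\|^2\le e^\delta\le2$. By (S2), the quantities $a_j=\mathbb E\|PB_j\|_F^2$ satisfy
$$
a_j\le a_{j-1}/12+\nu_j(a_{j-1}+2)\le a_{j-1}/4+2\nu_j.
$$
It follows that
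$$
a_{L-1}\le4^{1-L}d+2\sum_{j<L}4^{j+1-L}\nu_j\le C\varepsilon^2.
$$

For real $\mu$ we have $|\mu-\lambda_k|\le3|\mu-\zeta|$. Hence $(\Sigma-\lambda_kI)\mathbb EF_L$ has norm at most $Cg$, and it annihilates $v$. The same inequality allows us to apply Theorem 1(ii) to the fluctuation of $F_L$. Since $m_L\asymp m$,
$$
\mathbb E\|(\Sigma-\lambda_kI)B_L\|_F^2\le Cg^2a_{L-1}+Cg^2\varepsilon^2(a_{L-1}+2)\le Cg^2\varepsilon^2.
$$
Thus $\|(\Sigma-\lambda_kI)B_L\xi\|\lesssim g\varepsilon$.

We handle the random start as in Jain et al. (2016). The variable $v^\top B_Lv$ has mean one and variance at most $e^\delta-1\le2\delta$. It is therefore at least $1/2$ with probability at least $1-8\delta$. Given such a $B_L$, the variable $v^\top B_L\xi$ is Gaussian with variance at least $1/4$. So $\|B_L\xi\|\ge\delta/2$, except with probability $\delta$. We conclude that
$$
\|(\Sigma-\lambda_kI)\widetilde v\|\lesssim g\varepsilon. \tag{S6}
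$$

Choose the sign of $v$ so that $v^\top\widetilde v\ge0$, and put $u=\widetilde v-v$. Isolation and (S6) give $\|u\|\le\sqrt2\|P\widetilde v\|\lesssim\varepsilon$. Consequently,
$$
1-v^\top\widetilde v=\tfrac12\|u\|^2\lesssim\varepsilon^2,\qquad\|u\|_\Sigma^2=\lambda_k\|u\|^2+u^\top(\Sigma-\lambda_kI)\widetilde v\lesssim\lambda\varepsilon^2. \tag{S7}
$$

**Step 2: The correction.** Let $\bar N$ be the mean of $N_t$ over the averaging stage. It is independent of the pilot. From (6), (S7), $n'\ge m$, and $R^2\lambda/m=g^2\varepsilon^2$, we get
$$
\|\bar Nv\|\lesssim g\varepsilon,\qquad\|\bar Nu\|\lesssim g\varepsilon^2. \tag{S8}
$$
Since $\bar z=(\Sigma+\bar N)\widetilde v$, (S6) and (S8) give $|\widetilde v^\top\bar z-\lambda_k|\lesssim g\varepsilon$. For small $\varepsilon$ this difference is at most $g$, so no clipping occurs. Moreover,
$$
r=(\Sigma-\widehat\lambda I)\widetilde v+\bar N\widetilde v,\qquad\|r\|\lesssim g\varepsilon.
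$$

The eigenvalue $\lambda_k$ is within $g$ of $\widehat\lambda$, and all the others are at distance at least $8g$. By the choice of $\phi_0$,
$$
\Phi:=\frac1g\phi_0\Big(\frac{\Sigma-\widehat\lambda I}g\Big)=\sum_{j\ne k}\frac{v_jv_j^\top}{\lambda_j-\widehat\lambda}.
$$
Put $\Gamma=(\lambda_kI-\Sigma)^+$. Then $\|\Phi\|\le1/g$ and $\|\Phi+\Gamma\|\lesssim\varepsilon/g$.

Apply Proposition 1 conditionally on $r$ and $\widehat\lambda$. It shows that COMPASS returns $\Phi r$ with error $\lesssim\varepsilon\|r\|/g\lesssim\varepsilon^2$. Since $\Phi(\Sigma-\widehat\lambda I)=P$,
$$
\widetilde v-\Phi r=(v^\top\widetilde v)v-\Phi\bar Nv-\Phi\bar Nu.
$$
By (S7) and (S8), the distance from this vector to $v+\Gamma\bar Nv$ is $\lesssim\varepsilon^2$. The vector $\Gamma\bar Nv$ is orthogonal to $v$ and has norm $\lesssim\varepsilon$, so normalization adds an error $\lesssim\varepsilon^2$. Therefore
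$$
\|\widehat v-v-\Gamma\bar Nv\|\lesssim\varepsilon^2\le(\kappa/n)^{2/3}. \tag{S9}
$$

**Step 3: Passing to the full sample.** The vectors $\Gamma N_tv_k$ are independent and centered, with second moment at most $\kappa_k$. Their mean over all $n$ samples is $\Lambda_n$, so $\|\Lambda_n\|\lesssim\sqrt{\kappa_k/n}$.

The averaging stage omits an initial and a final segment of the stream. Each has length at most the deterministic number $n_0=C(n^2n_*)^{1/3}$. By Kolmogorov's maximal inequality, applied without conditioning, the sums over all such segments have norm $\lesssim\sqrt{\kappa_kn_0}$. Hence
$$
\|\Gamma\bar Nv_k-\Lambda_n\|\lesssim\frac{n_0}n\sqrt{\frac{\kappa_k}n}+\frac{\sqrt{\kappa_kn_0}}n\lesssim\sqrt{\frac{\bar\kappa}n}\Big(\frac{n_*}n\Big)^{1/6}.
$$
Together with (S9), this proves the second bound of the theorem. The first follows from the second and the bound on $\|\Lambda_n\|$. ∎

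## S5 Projection and Regression

### S5.1 Proof of Theorem 3

The term of width $2^jg$ in (4) has parameter $\kappa(\lambda,2^jg)=4^{-j}\kappa$ and budget $2^{-j-1}n$. By Proposition 1 and Minkowski's inequality,
$$
\big(\mathbb E\|\widehat z-\Pi z\|^2\big)^{1/2}\le C\sum_{j=0}^J2^{-j/2}\sqrt{\kappa/n}\,\|z\|\le C\sqrt{\kappa/n}\,\|z\|.
$$
The same argument applies in the norm $\|\cdot\|_D$, where now $D=\Sigma+\lambda I$.

For regression, the Cauchy–Schwarz inequality gives $|w^\top b_y|\le\sigma\|w\|_\Sigma$ for every $w$. Thus $\|w^\star\|_\Sigma\le\sigma$ and $\|b_y\|_{D^{-1}}\le\sigma$. The first inequality settles the case $n\le2\kappa$.

Suppose $n>2\kappa\ge8$. The sample mean satisfies
$$
\mathbb E\|\widehat b_y-b_y\|_{D^{-1}}^2\le\frac{CR^2\sigma^2}{\lambda n}\le C\frac\kappa n\sigma^2.
$$
For $\zeta=-\lambda$ we have $s=1$ and $\tau\le6R^2/\lambda$. By Theorem 1(iii), the second step therefore estimates $D^{-1}b_y$ with mean squared $D$-norm error at most $C\kappa\sigma^2/n$.

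The two remaining operators in (5) are bounded in the $D$-norm by a universal constant. Each is applied to an independent input, with relative mean squared error at most $C\kappa/n\le C$. The final mean squared $D$-norm error is thus at most $C\kappa\sigma^2/n$. Since $\Sigma\preceq D$, the result follows. ∎

### S5.2 Proof of Corollary 1

Sample a row of $X$ with probability proportional to its squared norm, and rescale it to norm $R$. This distribution has second moment $\Sigma$ and satisfies Assumption 1. After $O(Z)$ preprocessing, a sample costs $O(d)$ time.

The functions $\psi$ and $\widetilde\chi$ belong to the Gevrey class of order two, and so do their periodic versions. Their Fourier coefficients therefore satisfy $|c_j|\le Ce^{-c\sqrt j}$. Hence each series (3) in (4) can be truncated after $O(\log^2(1/(\gamma\epsilon)))$ terms. It remains to solve polylogarithmically many systems
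$$
(\Sigma-\zeta I)w=z',\qquad\zeta=\lambda+ig',\quad g\le g'\le\lambda/2.
$$
A relative residual $\epsilon'$ gives a relative error of at most $2\epsilon'$ in applying $U$. As in Section S1, it suffices to take $\epsilon'$ polynomially small in $\gamma\epsilon$.

Put $t=\lambda\sqrt{dr_\lambda/Z}\le\lambda$, $\zeta'=\zeta+it$, and $G'=(\Sigma-\zeta'I)^{-1}$. The pole $\zeta'$ has time constant $\tau'=O(r_\lambda\lambda^2/t^2)=O(Z/d)$. To solve a system with this pole, compute the residual exactly, apply Algorithm 1 to it with $m=\lceil C\tau'\rceil$, and add the result to the current solution. Such a round costs $O(Z)$. By Theorem 1(i) and (ii), it halves the root mean squared residual.

For the pole $\zeta$, iterate $w\leftarrow w+G'\{z'-(\Sigma-\zeta I)w\}$. An exact step multiplies the residual by $-itG'$, whose norm is at most $t/(t+g')$. Since $\|(\Sigma-\zeta I)G'\|\le1$, an inner solve with relative root mean squared residual $g'/\{2(t+g')\}$ leaves a contraction factor of at most $1-g'/\{2(t+g')\}$. That inner accuracy takes $O(\log(1/\gamma))$ rounds. The number of outer steps is $O((1+t/g)\log(1/\epsilon'))$. Finally, $Z(1+t/g)=Z+\gamma^{-1}\sqrt{Zdr_\lambda}$. ∎

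## S6 Proof of Theorem 4

Put $\gamma=g/\lambda\le1/4$ and $\kappa=\kappa(\lambda,g)$. For an angle $\vartheta$, define a distribution $P_\vartheta$ as follows.

- For each $j<k$, set $x=Re_j$ with probability $3\lambda/R^2$.
- With probability $2\lambda/R^2$, set $x=R(e_k\cos t+e_{k+1}\sin t)$, where $t\in[0,2\pi)$ has density $\{1+2\gamma\cos2(t-\vartheta)\}/(2\pi)$.
- Otherwise set $x=0$.

The probabilities in the first two items sum to at most one. Let $y=\sigma x^\top e_k/\sqrt{2\lambda}$. A direct calculation shows that $P_\vartheta$ has the required spectrum, that $v_k=e_k\cos\vartheta+e_{k+1}\sin\vartheta$, and that $\mathbb Ey^2\le\sigma^2$.

The density of $t$ is at least $1/(4\pi)$. Therefore
$$
\mathrm{KL}(P_\vartheta\|P_0)\le\chi^2(P_\vartheta\|P_0)\le\frac{16\lambda\gamma^2}{R^2}\int_0^{2\pi}\{\cos2(t-\vartheta)-\cos2t\}^2\frac{dt}{2\pi}=\frac{32\sin^2\vartheta}\kappa.
$$
Choose $\sin^2\vartheta=\eta/32$. By Pinsker's inequality, the laws of $n$ samples under $P_0$ and $P_\vartheta$ have total variation distance at most $2^{-1/2}$. Every test between them thus errs with probability at least $(1-2^{-1/2})/2>1/7$ under one of the two.

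The two eigenvectors are at sine distance $|\sin\vartheta|$, and the two values of $\Pi e_k$ are at Euclidean distance $|\sin\vartheta|$. Also, $w^\star=\sigma\Pi e_k/\sqrt{2\lambda}$ lies in the span of $e_k$ and $e_{k+1}$. Both covariance matrices dominate $3\lambda/4$ times the projector onto this plane. In the seminorm defined by that common lower bound, the two values of $w^\star$ are at distance $\sqrt{3/8}\,\sigma|\sin\vartheta|$.

In each problem, an estimate whose error is less than half of the stated distance identifies the distribution. The three bounds follow. ∎
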